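# Multicriteria Online Matching: Small Capacities and Exponentially Small Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online matching with $k$ weight objectives under free disposal. Items arrive in an order fixed by an oblivious adversary, and each objective counts its own best items in each bin. Even offline, no algorithm can promise every objective more than a $1/k$ fraction of its optimum. Online, the fraction $(1-e^{-k})/k$ is attainable as the capacities tend to infinity. For small capacities the known guarantee is $1/(k+1)$, whose relative loss is polynomial rather than exponential in $k$.

We show that an exponentially small loss does not require large capacities. For arbitrary capacities, including unit capacities, our randomized algorithm gives every objective, in expectation, a $(1-4k2^{-k})/k$ fraction of its optimum. This improves on $1/(k+1)$ for $k\ge 9$. If all capacities are at least $b$, the relative loss is $O(k(1+1/b)^{-bk})$, and no algorithm has loss below $e^{-k}$. For a single objective, we obtain a $1-4k2^{-k}$ fraction of the best fractional matching that uses a $1/k$ fraction of every bin. The main tool is a new online selection process. It has exact marginals and is exponentially unlikely to select an element twice in quick succession.

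## 1 Introduction

Online matching is well understood when bins are large, because an algorithm can then behave almost fractionally. Much less is known when bins are small and edges are weighted. Korula, Mirrokni and Zadimoghaddam [13] met this divide when they studied the simultaneous maximization of weight and cardinality. They pass each item to a randomly chosen objective. An objective that receives a $p$ fraction of the items still has all of the capacity, so it should waste very few of them. For large capacities they prove that it gets a $p(1-e^{-1/p})$ fraction of its optimum. For small capacities their guarantee for weight is $p/(1+p)$.

Spare capacity therefore reduces the waste exponentially in one regime, but is only known to reduce it polynomially in the other. We ask whether this difference is inherent in weighted matching with small bins. It is not, but removing it requires correlating the decisions of all the objectives.

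**Applications in Display Advertising.** A publisher may track many metrics. It may also serve many groups of advertisers, each of which expects its share of the value that it could obtain alone. As the number of objectives grows, each one fills only a small part of its contracts. Almost no impression should then be delivered to a contract that later discards it. We show that this is possible even for contracts of a single impression.

**Problem Formulation.** There is a set $A$ of bins with positive integer capacities $n(a)$. Items $t=1,2,\dots$ arrive one at a time. Item $t$ reveals a weight $w^j_{ta}\ge0$ for each objective $j\in\{1,\dots,k\}$ and bin $a$, and must be placed at once in at most one bin.

Under free disposal [9], the value of objective $j$ is the sum over bins $a$ of the $n(a)$ largest $j$-weights placed in $a$. Each objective thus chooses its own items to keep, which makes it a submodular objective as in [7]. When the objectives concern disjoint groups of bins, one choice serves all of them.

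Let $W^j_{\rm opt}$ be the offline optimum for objective $j$ alone. An algorithm is an $(\alpha_1,\dots,\alpha_k)$-approximation if, on every input fixed in advance, each objective $j$ has expected value at least $\alpha_jW^j_{\rm opt}$. A single item wanted in a different bin by each objective shows that $\sum_j\alpha_j\le1$, even offline. When every $\alpha_j$ equals $(1-\eta)/k$, we call $\eta$ the *loss*.

**Results and Techniques.** We begin with two simple hardness results. Every algorithm has loss at least $e^{-k}$ (Theorem 4). An algorithm that splits the items independently among the objectives, as in [13], has loss at least $k^{-b}/(4b)$ on bins of capacity $b$, whatever its subroutines are (Theorem 5).

To state the positive results, put $C_1=2$ and $C_b=4$ for $b\ge2$, and define
$$B_b=(1+1/b)^b,\qquad \varepsilon_b(k)=C_b\,k\,B_b^{\,1-k}.$$
In particular, $\varepsilon_1(k)=4k2^{-k}$.

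**Theorem 1.** *Suppose all capacities are at least the integer $b\ge1$. Let $p_1,\dots,p_k\in(0,1/2]$ have sum at most 1. There is a randomized online algorithm with*
$$\alpha_j=p_j\bigl(1-\varepsilon_b(1/p_j)\bigr)\quad\text{for every } j.$$
*In particular, for $k\ge2$ and arbitrary capacities, loss $4k2^{-k}$ is achievable.*

The optimal loss is therefore $e^{-\Theta(k)}$ for every capacity. Moreover, $B_b^{-k}\le e^{-k+k/(2b)}$. So the optimal loss is $e^{-(1-o(1))k}$ as soon as $b$ grows with $k$, however slowly.

The same method applies to ordinary edge-weighted matching. For one objective and real $k\ge2$, let $W(k)$ be the maximum weight of a fractional matching that uses each item at most once and at most $n(a)/k$ of each bin $a$. If the graph has $k$ maximum weight matchings on pairwise disjoint sets of bins, then $W(k)=W_{\rm opt}$. The usual analysis of the greedy algorithm gives $\frac{k}{k+1}W(k)$.

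**Theorem 2.** *For one objective, arbitrary capacities and a given real $k\ge2$, there is a randomized online algorithm with expected weight at least $(1-4k2^{-k})W(k)$. If disposing of an item of weight $w$ also costs a fee $fw$, for a given $f\ge0$, then expected net value $(1-4(1+f)k2^{-k})W(k)$ is achievable.*

For integer $k$, no algorithm can guarantee more than $(1-e^{-k})W(k)$.

Both theorems come from rounding a fractional allocation, and the rounding must meet two demands. It must assign practically every item. It must also practically never send two items to the same lightly used unit of capacity. Independent rounding fails the second demand. Letting each unit claim items on its own random schedule fails the first, since a constant fraction of the items can go unclaimed.

Our selection process meets both demands. In each round $t$ it receives a probability vector $x_t$ on a finite set $V$ and selects exactly one element.

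**Theorem 3.** *There is an online selection process with the following properties, for every sequence $x_1,x_2,\dots$ fixed in advance.*

1. *Round $t$ selects $v$ with probability exactly $x_{tv}$.*
2. *Let $\kappa\ge1$ be real, and let $b=1$ or $b\ge2$ be real. Suppose $x_{sv}>0$ and $\kappa x_{tv}<1/b$ for $s\le t\le r$. Then*
$$\Pr[\,v\text{ is selected in a round in }(s,r]\mid v\text{ is selected in round }s\,]\le\frac{C_b\,B_b^{-\kappa}}{\prod_{t=s}^{r}(1-\kappa x_{tv})}.$$

*The process does not depend on $\kappa$ or $b$.*

Every element has a rank in $(0,1)$. In a round, the ranks descend until one reaches zero, and that element is selected. It is then reinserted near the top by running the same motion backwards with fresh randomness. This keeps the ranks exactly independent and uniform at all times. An element's past selections can still be correlated with its competitors' present ranks. We control that correlation with a weighted $L^2$ norm, which does not grow in rounds that do not involve the element.

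Our results have two limits. For unit capacities, the base of the exponential remains between $2$ and $e$. Also, our unit-capacity bound improves on $1/(k+1)$ only for $k\ge9$. We do not improve the two-objective curve of [13], or the single-objective ratio without spare capacity.

**Related Work.** Karp, Vazirani and Vazirani [12] introduced online matching and the use of persistent random ranks. Feldman et al. [9] introduced free disposal and obtained $1-1/e$ for large capacities. Esfandiari, Korula and Mirrokni [7] extended [13] to two weight or submodular objectives. The guarantees of [13] are proved for each subroutine separately, so they give the $k$-objective bounds quoted above. We know of no earlier bound with loss $o(1/k)$ for edge weights and unit capacities.

Exponential gains from spare capacity are known in other settings. Kalyanasundaram and Pruhs [11] prove them for unweighted matching when the algorithm has more copies of each bin than the adversary, and $B_b$ appears in their bound. Naor and Wajc [14] prove related bounds under degree assumptions for vertex weights and budgeted allocation. Our algorithm gets no additional copies of a bin.

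Online correlated selection was introduced by Fahrbach et al. [6] to beat $1/2$ with edge weights, and was developed further in [10, 1]. The best single-objective ratio is $0.6$, due to Farhadi and Hajiaghayi [8]. Their rule is the closest to ours. It favors a bin when the bin's conditional quantile is low, and scans the bins in one permanent order. The first bin in that scan receives no correlation. Our rule has no fixed order and does not look at weights. Correlated exponential clocks have also been used by Huang, Patton, Yang and Zhao (see the discussion in [8]).

The weighted norm in our analysis is modeled on Davies's method for heat kernel bounds [5]; see also [4]. The stationarity of our ranks is a reversibility statement in the spirit of Burke's theorem [3]. Our prices follow the primal-dual method of Buchbinder, Jain and Naor [2].

## 2 Hardness Instances

Both instances in this section have weights in $\{0,1\}$ and a common capacity $b$.

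### 2.1 An Upper Bound for All Algorithms

The first bound is the standard triangular argument of [12]. Its two-objective analogue is Theorem 3 of [13].

**Theorem 4.** *For all positive integers $k$ and $b$, every $(\alpha_1,\dots,\alpha_k)$-approximation on bins of capacity $b$ satisfies $\sum_j\alpha_j\le1-e^{-k}$. For one objective, no algorithm guarantees more than $(1-e^{-k})W(k)$.*

*Proof.* Give each objective its own $l$ bins, in an independent, hidden, uniformly random order. Phase $i\in\{1,\dots,l\}$ has $b$ items. For each objective, these items have weight 1 for its bins in positions $i,\dots,l$. All other weights are zero. Every objective has optimum $lb$.

Let $br_i\le b$ be the expected number of phase $i$ items placed in an eligible bin that is not yet full. Given the history through phase $i$, the last bin of each objective is uniform among its $l-i+1$ eligible bins. The $k$ last bins have total capacity $kb$, so $\sum_i r_i/(l-i+1)\le k$. With $\lambda=le^{-k}$,
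$$\sum_i r_i\le\lambda k+\sum_{m=1}^l\Bigl(1-\frac\lambda m\Bigr)^+\le\lambda k+1+\int_\lambda^l\Bigl(1-\frac\lambda z\Bigr)dz=l(1-e^{-k})+1.$$
The expected values of the objectives sum to $b\sum_ir_i$. Letting $l\to\infty$ proves the first claim.

For the second claim, add the $k$ objectives together. Dividing each phase $i$ item equally among the $k$ bins in position $i$ shows that $W(k)=lb$. ∎

### 2.2 Hardness Results for Independent Splitting

An *independent splitting algorithm* gives each item an independent uniform label $j\in\{1,\dots,k\}$. It may place the item only in a bin where the item has positive $j$-weight, and is otherwise unrestricted.

**Theorem 5.** *On bins of capacity $b$, every independent splitting algorithm has loss at least $k^{-b}/(4b)$.*

*Proof.* Take two bins that only objective 1 values. First come $b$ items eligible for both. Then come $b$ items eligible for just one of the two, chosen uniformly at random. The optimum is $2b$, and the expected number of items with label 1 is $2b/k$.

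With probability $k^{-b-1}$, the first item and the last $b$ items all have label 1. Given this, with probability at least $1/2$ the first item is discarded or is placed in the bin that the last $b$ items need. In that case some item with label 1 does not count. The expected value is thus at most $2b/k-k^{-b-1}/2$, which gives the stated loss. ∎

## 3 Online Selection with Independent Ranks

In this section we prove Theorem 3. The process, which we call Race, maintains a vector $U\in(0,1)^V$ of ranks. Initially $U$ has the uniform law $\mu$. A round with probability vector $x$ has three steps.

1. Each $v$ with $x_v>0$ has clock $-\ln(1-U_v)/x_v$. Select the element $J$ with the smallest clock, and let $T$ be the value of that clock.
2. For $v\ne J$, define $R_v$ by $1-R_v=(1-U_v)e^{x_vT}$.
3. Draw a fresh exponential variable $S$ of mean 1. The new ranks are $U'_J=e^{-x_JS}$ and $U'_v=R_ve^{-x_vS}$ for $v\ne J$.

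An element with $x_v=0$ keeps its rank. We ignore ties and other events of probability zero.

**Lemma 1.** *Suppose $U$ has law $\mu$. Then $\Pr[J=v]=x_v$. Given $J$, the variables $T$, $S$ and $(R_v)_{v\ne J}$ are independent, with $T$ and $S$ exponential of mean 1 and each $R_v$ uniform. Moreover, $U'$ has law $\mu$ and determines $(J,S,R)$.*

*Proof.* The clocks are independent exponentials with rates $x_v$ that sum to 1. Their minimum $T$ is therefore exponential of mean 1 and independent of $J$, and $J$ has law $x$. By memorylessness, given $(J,T)$, the variables
$$-\ln(1-R_v)=-\ln(1-U_v)-x_vT,\qquad v\ne J,$$
are independent exponentials of mean 1. This proves the first two claims.

The map $U\mapsto(J,T,R)$ is invertible, with inverse
$$1-U_J=e^{-x_JT},\qquad 1-U_v=(1-R_v)e^{-x_vT}\quad(v\ne J).\tag{1}$$
Comparing (1) with step 3, the same map sends $1-U'$ to $(J,S,1-R)$. This triple has the same law as $(J,T,R)$. Hence $1-U'$, and so $U'$, has law $\mu$. ∎

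By induction the ranks have law $\mu$ before every round, which proves part 1 of Theorem 3. For part 2, fix $v$, $\kappa$ and $b$, and abbreviate $x_{tv}$ to $x_t$. From now on, $x$ denotes the probability of $v$ in the round being discussed.

### 3.1 A Weighted Norm

Define
$$c(u)=\frac{b}{b+|2u-1|},\qquad \varphi(u)=\exp\Bigl(2\kappa\int_u^1c(z)\,dz\Bigr).$$
Since $\int_0^1c=b\ln(1+1/b)$, we have $\varphi(1)=1$ and $\varphi(0)=B_b^{2\kappa}$.

The function $uc(u)$ is nondecreasing. This is clear on $[0,1/2]$, and on $[1/2,1]$ it equals $bu/(b-1+2u)$. Hence $\int_{ue^{-y}}^uc\le uc(u)y$ for $y\ge0$. Together with the symmetry $c(u)=c(1-u)$, this gives
$$\frac{\varphi(ue^{-y})}{\varphi(u)}\le e^{2\kappa uc(u)y},\qquad \frac{\varphi(u)}{\varphi(1-(1-u)e^{-y})}\le e^{2\kappa(1-u)c(u)y}.\tag{2}$$

**Lemma 2.** *Let $0\le\kappa x<1/b$ and $u\in[0,1]$. For exponentials $S$ and $T$ of mean 1,*
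$$E\bigl[\varphi(ue^{-xS})\bigr]\cdot E\Bigl[\frac1{\varphi(1-(1-u)e^{-xT})}\Bigr]\le\frac1{(1-\kappa x)^2}.$$

*Proof.* Write $h=\kappa x$, $d=|2u-1|$ and $c=c(u)$. Note that $hc(1+d)<(1+d)/(b+d)\le1$. By (2), the left side is at most the reciprocal of
$$Q=\bigl(1-hc(1+d)\bigr)\bigl(1-hc(1-d)\bigr).$$
Using $cd=b(1-c)$, we get
$$Q-(1-h)^2=h(1-c)\bigl[\,2-h\bigl(1+c(1+bd)\bigr)\bigr].$$
Since $1+bd\le b+d$, we have $c(1+bd)\le b$. The bracket is thus at least $2-(1+b)/b\ge0$. ∎

For a nonnegative function $m$ on $(0,1)^V$, define
$$N(m)=\int m(u)^2\,\varphi(u_v)\,d\mu(u).$$
We say that the ranks have *density $m$ on an event $F$* if $\Pr[F,\ U\in D]=\int_Dm\,d\mu$ for all measurable $D$. The next lemma says that $N$ grows slowly, and that selecting $v$ uses up a large amount of it.

**Lemma 3.** *Suppose that before a round the ranks have density $m$ on an event $F$ determined by the past, and that $\kappa x<1/b$. Let $\pi$ be the probability that $F$ holds and $v$ is selected. Then the new ranks have a density $m'$ on $F\cap\{J\ne v\}$, and*
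$$(1-\kappa x)^2\Bigl(N(m')+\varphi(0)\frac{\pi^2}{x}\Bigr)\le N(m).$$
*If $x=0$, then $\pi=0$ and the second term is omitted.*

*Proof.* All expectations below refer to a round in which $U$ has law $\mu$, so that Lemma 1 applies. The actual law enters through the factor $m(U)$.

Let $\bar m=E[m(U)\mid J,R]$. Given $(J,R)$, the vector $U$ depends only on $T$ and the vector $U'$ depends only on $S$, so they are independent. Thus for every bounded measurable $g$,
$$E\bigl[m(U)\,\mathbf 1_{J\ne v}\,g(U')\bigr]=E\bigl[\bar m\,\mathbf 1_{J\ne v}\,g(U')\bigr].$$
Because $U'$ has law $\mu$ and determines $(J,R)$, the required density is $m'(U')=\bar m\,\mathbf 1_{J\ne v}$.

By the Cauchy–Schwarz inequality,
$$\bar m^2\le E\bigl[m(U)^2\varphi(U_v)\mid J,R\bigr]\cdot E\bigl[1/\varphi(U_v)\mid J,R\bigr].$$
When $J\ne v$, we have $U_v=1-(1-R_v)e^{-xT}$ and $U'_v=R_ve^{-xS}$. Multiply the last inequality by $E[\varphi(U'_v)\mid J,R]$, apply Lemma 2 with $u=R_v$, and take expectations over $J\neq v$. This gives
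$$(1-\kappa x)^2N(m')\le E\bigl[m(U)^2\varphi(U_v)\,\mathbf 1_{J\ne v}\bigr].\tag{3}$$

When $J=v$, we have $U_v=1-e^{-xT}$. Since $\pi=E[m(U)\mathbf 1_{J=v}]$, Cauchy–Schwarz gives
$$\pi^2\le E\bigl[m(U)^2\varphi(U_v)\,\mathbf 1_{J=v}\bigr]\cdot x\,E\bigl[1/\varphi(1-e^{-xT})\bigr].$$
By Lemma 2 with $u=0$, the last expectation is at most $(1-\kappa x)^{-2}/\varphi(0)$. Hence
$$(1-\kappa x)^2\,\varphi(0)\,\pi^2/x\le E\bigl[m(U)^2\varphi(U_v)\,\mathbf 1_{J=v}\bigr].\tag{4}$$
Adding (3) and (4) proves the lemma. ∎

### 3.2 The Ranks Just After a Selection

Condition on $v$ being selected in round $s$. The ranks then have a density whose squared $L^2$ norm is $1/x_s$, which can be arbitrarily large. We remove this difficulty by lowering the rank of $v$ at random, in the analysis only. Put
$$\lambda=2\kappa c(1)=\frac{2\kappa b}{b+1}\ge1.$$
In the *lowered process*, we multiply $U_v$ by $e^{-Y}$ just after round $s$, where $Y$ is an independent exponential of rate $\lambda+1$.

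**Lemma 4.** *The two processes can be coupled so that the next selection of $v$ comes no later in the lowered process. Conditioned on $v$ being selected in round $s$, the lowered ranks have a density $m_s$ with*
$$N(m_s)\le\frac{C_b^2\,\kappa}{(1-\kappa x_s)^2}.$$

*Proof.* Use the same variables $S$ in both processes. We claim that, until $v$ is selected in the lowered process, all other ranks agree and the rank of $v$ is no larger there. Indeed, if $v$ loses a round with the smaller rank, it also loses with the larger one. Then $J$ and $T$ agree, and the update of $U_v$ is increasing in $U_v$. This proves the first statement.

Write $x=x_s$. For the ranks just after round $s$, let $y=-\ln U_v$, and let $\sigma$ be the minimum of $-\ln(U_{v'})/x_{sv'}$ over the elements $v'\ne v$ with $x_{sv'}>0$. Under $\mu$, the variables $y$ and $\sigma$ are independent exponentials of rates $1$ and $1-x$. By the proof of Lemma 1, $v$ was selected exactly when $y<x\sigma$. So before lowering, the conditional density is $\mathbf 1_{y<x\sigma}/x$.

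Lowering adds $Y$ to $y$. Convolving, and dividing by the reference density $e^{-y}$, gives
$$m_s=\int_0^\sigma g_{x\tau}(y)\,d\tau,\qquad\text{where } g_z(y)=(\lambda+1)e^{-\lambda(y-z)}\mathbf 1_{y\ge z}.$$
By (2) with $u=1$, we have $\varphi(e^{-y})\le e^{\lambda y}$. Therefore
$$\int_0^\infty g_z(y)^2\varphi(e^{-y})e^{-y}\,dy\le(\lambda+1)e^{(\lambda-1)z}.$$
Put $\theta=(\lambda-1)x/2$, and note that $\lambda x<2/(b+1)\le1$. Minkowski's integral inequality yields
$$N(m_s)\le(\lambda+1)\,E\Bigl[\Bigl(\int_0^\sigma e^{\theta\tau}d\tau\Bigr)^2\Bigr]=\frac{2(\lambda+1)}{(1-x-\theta)(1-x-2\theta)}\le\frac{2(\lambda+1)}{(1-\lambda x)^2}.$$

If $b=1$, then $\lambda=\kappa$ and $2(\lambda+1)\le4\kappa$, as required. If $b\ge2$, then $\lambda+1\le3\kappa$. Also, $b\kappa x<1$ gives
$$1-\lambda x\ge\tfrac b{b+1}(1-\kappa x)\ge\tfrac23(1-\kappa x).$$
The bound is then at most $13.5\,\kappa/(1-\kappa x)^2$, which suffices since $C_b^2=16$. ∎

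### 3.3 Bounding the Probability of a Repeated Selection

*Proof of Theorem 3, part 2.* By Lemma 4 we may work with the lowered process, conditioned on $v$ being selected in round $s$. For $t>s$, let $\pi_t$ be the probability that the next selection of $v$ is in round $t$. Let $m_t$ be the density of the ranks after round $t$ on the event that $v$ has not been selected again. Put $D_t=\prod_{i=s+1}^t(1-\kappa x_i)^2$.

Lemma 3 gives
$$D_tN(m_t)+\varphi(0)\,D_t\,\pi_t^2/x_t\le D_{t-1}N(m_{t-1}).$$
These inequalities telescope to $\varphi(0)\sum_tD_t\pi_t^2/x_t\le N(m_s)$. Here and below, sums range over $s<t\le r$ with $x_t>0$.

Next,
$$\frac1{D_t}-\frac1{D_{t-1}}=\frac{1-(1-\kappa x_t)^2}{D_t}\ge\frac{\kappa x_t}{D_t},$$
so $\sum_tx_t/D_t\le1/(\kappa D_r)$. By Cauchy–Schwarz and Lemma 4,
$$\Bigl(\sum_t\pi_t\Bigr)^2\le\sum_t\frac{D_t\pi_t^2}{x_t}\cdot\sum_t\frac{x_t}{D_t}\le\frac{N(m_s)}{\kappa\,\varphi(0)\,D_r}\le\frac{C_b^2\,B_b^{-2\kappa}}{(1-\kappa x_s)^2D_r}.$$
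Taking square roots completes the proof. ∎

The following consequence is not needed later, but it shows how close Race comes to lossless rounding.

**Corollary 1.** *Suppose the probabilities of $v$ in rounds $s,\dots,r$ are each at most $\xi$ and sum to $\ell<1$. Given that $v$ is selected in round $s$, it is selected again by round $r$ with probability at most $4\exp(-(1-\ell)^2/(6\xi))$.*

*Proof.* By continuity we may assume that the probabilities are strictly below $\xi$. Take $b=3/(1-\ell)$ and $\kappa=1/(b\xi)$. If $\kappa<1$, the claimed bound exceeds 1.

Otherwise apply Theorem 3. We have $\ln B_b\ge1-1/(2b)$, and $-\ln(1-h)\le h(1+1/b)$ for $0\le h\le1/b\le1/3$. The probability is therefore at most $4\exp(-\kappa(1-\ell-3/(2b)))$, which is the stated bound. ∎

The threshold $\ell=1$ is best possible. For $\ell>1$, any process with exact marginals repeats $v$ at least $\ell-1$ times in expectation.

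## 4 Algorithm for Small Capacities

Each objective runs its own copy of a deterministic fractional subroutine. A single copy of Race rounds all of their proposals together.

### 4.1 The Fractional Subroutine

The subroutine $\mathrm{Price}(p,q,\varepsilon)$ handles one weight function $w$. Its parameters are a share $p\in(0,1]$ of each item, a capacity factor $q\ge2$, and a number $\varepsilon>0$. Put $\kappa=q-1$.

The subroutine divides bin $a$ into $n(a)$ *slots* and maintains a price $P_a$, initially 0. When item $t$ arrives, define for $u\ge0$
$$x_a(u)=\begin{cases}\dfrac1\kappa\Bigl(1-\dfrac{P_a+\varepsilon w_{ta}}{w_{ta}-u}\Bigr)&\text{if }w_{ta}-u>P_a+\varepsilon w_{ta},\\[6pt]0&\text{otherwise.}\end{cases}$$
This function is continuous and nonincreasing, and it vanishes for large $u$. It also satisfies $\kappa x_a(u)<1$. The subroutine then does the following.

- Let $u_t$ be the smallest $u\ge0$ with $\sum_an(a)x_a(u)\le p$.
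- Propose probability $x_{ta}=x_a(u_t)$ for each slot of each bin $a$.
- Update $P_a\leftarrow(P_a+\kappa\varepsilon x_{ta}w_{ta})/(1-\kappa x_{ta})$.

**Lemma 5.** *Let $P_a^*$ be the final price of bin $a$. For all $t$ and $a$,*
$$P^*_a+u_t\ge(1-\varepsilon)w_{ta},\qquad u_t\sum_{a'}n(a')x_{ta'}=p\,u_t,\tag{5}$$
$$P_a^*=\kappa\sum_tx_{ta}(w_{ta}-u_t)=\kappa\varepsilon\sum_s\frac{x_{sa}w_{sa}}{\prod_{t\ge s}(1-\kappa x_{ta})}.\tag{6}$$

*Proof.* Let $P$ and $P'$ be the prices of $a$ before and after item $t$. The update can be written as
$$P'+\varepsilon w_{ta}=\frac{P+\varepsilon w_{ta}}{1-\kappa x_{ta}}.$$
This quantity equals $w_{ta}-u_t$ if $x_{ta}>0$, and is at least $w_{ta}-u_t$ otherwise. Prices never decrease, so the first part of (5) follows. The second part holds because, by continuity, the proposals sum to exactly $p$ whenever $u_t>0$.

The same identity gives
$$P'-P=\kappa x_{ta}(P'+\varepsilon w_{ta})=\kappa x_{ta}(w_{ta}-u_t).$$
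Summing over $t$ gives the first expression in (6). Unrolling the update gives the second. ∎

### 4.2 Rounding the Proposals

The elements of Race are the slots of all the subroutines, together with one dummy element. The shares $p$ of the subroutines will sum to at most 1, and the dummy receives the remaining probability in each round.

If a slot of bin $a$ is selected, we place the item in $a$. If the dummy is selected, we discard the item. The proposals depend only on the input, so Theorem 3 applies.

In the analysis, each slot *keeps* only the last item it receives, and its earlier items are *replaced*. The slots of one subroutine keep at most $n(a)$ distinct items in bin $a$. Their total weight is therefore a lower bound on the value of that subroutine's objective.

**Lemma 6.** *Consider a subroutine $\mathrm{Price}(p,q,\varepsilon)$ with $\varepsilon=(1+f)\varepsilon_b(q)$ and $f\ge0$. Suppose $\kappa x_{ta}<1/b$ for all $t$ and $a$. Let $y\ge0$ satisfy $\sum_ay_{ta}\le p$ for every item and $\sum_ty_{ta}\le n(a)/q$ for every bin. Then, over the slots of this subroutine,*
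$$E[\text{kept weight}]-f\cdot E[\text{replaced weight}]\ge(1-\varepsilon)\sum_{t,a}y_{ta}w_{ta}.$$

*Proof.* Fix a slot of bin $a$. By part 1 of Theorem 3 and (6), the expected weight that it receives is
$$\sum_tx_{ta}w_{ta}=\sum_tx_{ta}u_t+\frac{P_a^*}\kappa.$$
By part 2 of Theorem 3 and (6), the expected weight that it replaces is at most
$$\sum_sx_{sa}w_{sa}\frac{C_bB_b^{-\kappa}}{\prod_{t\ge s}(1-\kappa x_{ta})}=\frac{C_bB_b^{-\kappa}}{\kappa\varepsilon}P_a^*=\frac{P_a^*}{(1+f)\kappa q}.$$
The slot's net value is the weight received minus $1+f$ times the weight replaced. Since $1/\kappa-1/(\kappa q)=1/q$, its expected net value is at least $\sum_tx_{ta}u_t+P_a^*/q$.

Now sum over all slots and use (5) and the constraints on $y$. The expected net value is at least
$$p\sum_tu_t+\sum_a\frac{n(a)}qP_a^*\ \ge\ \sum_{t,a}y_{ta}(u_t+P_a^*)\ \ge\ (1-\varepsilon)\sum_{t,a}y_{ta}w_{ta}.\qquad∎$$

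*Proof of Theorem 1.* Objective $j$ runs $\mathrm{Price}(p_j,1/p_j,\varepsilon_b(1/p_j))$. Its proposals satisfy $x_{ta}\le p_j/n(a)$, so
$$\kappa x_{ta}\le(1-p_j)/b<1/b.$$
Apply Lemma 6 with $f=0$, taking $y$ to be $p_j$ times an optimal matching for objective $j$. ∎

*Proof of Theorem 2.* Run the single subroutine $\mathrm{Price}(1,k,(1+f)\varepsilon_1(k))$, and dispose of exactly the replaced items. The condition $\kappa x_{ta}<1$ always holds. Apply Lemma 6 with $b=1$, taking $y$ to be a fractional matching that attains $W(k)$. ∎

## References

1. G. Blanc and M. Charikar. Multiway online correlated selection. In *FOCS*, 2021.
2. N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007.
3. P. J. Burke. The output of a queuing system. *Operations Research*, 4(6), 1956.
4. T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.
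5. E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics*, 109(2), 1987.
6. M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam. Edge-weighted online bipartite matching. *J. ACM*, 69(6), 2022.
7. H. Esfandiari, N. Korula, and V. Mirrokni. Bi-objective online matching and submodular allocations. In *NIPS*, pages 2739–2747, 2016.
8. A. Farhadi and M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.
9. J. Feldman, N. Korula, V. S. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, pages 374–385, 2009.
10. R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong. Improved online correlated selection. In *FOCS*, 2021.
11. B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233, 2000.
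12. R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, pages 352–358, 1990.
13. N. Korula, V. S. Mirrokni, and M. Zadimoghaddam. Bicriteria online matching: Maximizing weight and cardinality. In *WINE*, 2013.
14. J. Naor and D. Wajc. Near-optimum online ad allocation for targeted advertising. *ACM Transactions on Economics and Computation*, 6(3–4), 2018.
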